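# Curating Tables with $n$ Checks per Revision: Exact Error Ratios for Large Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Large data sets are corrected by scripts and models whose revisions can only be spot-checked. We determine how much accuracy $n$ checks per revision can buy. The data is a table, a check reveals the true value of one cell, and a batch of $K$ arbitrary revisions is audited with $nK+o(K)$ checks, where $n$ is fixed and $K\to\infty$. Let $\gamma_n=(n-1)^{n-1}/n^n$.

If revisions are accepted or rejected whole, the optimal worst-case ratio between the expected errors of the release and the errors of the best available version tends to $1+2\gamma_n$. If parts of revisions may be accepted, it tends to $1+2^{1-n}\gamma_n$. We also determine the optimal tail probabilities. The second constant remains optimal against the best *merge* of any $K/(\log K)^{120}$ revisions, up to an additive term that is a vanishing fraction of the current errors. If large batches keep offering a constant-factor improvement, about one check per revision removes all errors almost surely.

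## 1 Introduction

An automated correction can change thousands of entries, some for the worse, while a person can inspect only a few. Yrjänäinen, Jonasson and Magnusson (2025) formalize the usual response: sample $n$ edits from each revision, and accept the revision if enough of them are correct. Using a branching process in a random environment, they argue that the errors die out when revision sizes and error rates follow an i.i.d. binomial model.

This leaves open what the manual work is worth. With $n$ checks per revision, and no model of the tools that propose revisions, how close can a curator come to one who knows the truth?

For a single revision this is a sampling problem, with precision of order $1/\sqrt n$. Balachandran (2026) proves nearly matching label bounds for certifying one model update, and Zhang et al. (2026) study when to apply a partly reviewed label correction. Wang et al. (2026) certify a whole batch of candidate programs with shared evaluations. Among $K$ candidates, elimination and tournament methods attain precision $\varepsilon$ with $O(\varepsilon^{-2})$ samples per candidate (Feige et al., 1994; Even-Dar et al., 2006).

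The closest multiplicative guarantees come from geometry. On binary tables, the random-threshold rule analysed by Gupta et al. (2023) uses at most one check per revision and has expected error ratio about $\log K$. Herold et al. (2025) find a $(1+\varepsilon)$-approximate best version with probability $1-\delta$ from $O(\varepsilon^{-3}\delta^{-2}K\log(K/\delta))$ non-adaptive checks. In agnostic active learning, Hanneke (2025) determines the order of the leading term as the target excess error tends to zero. Our regime, with many candidates and a few checks for each, is the opposite one. To our knowledge, its minimax values were not known.

The starting point is an asymmetry between correct and incorrect edits. Incorrect edits can be spread over the whole table, but correct edits all lie in the set of existing errors. Consider revisions comparable in size to that set, as in the model of Yrjänäinen et al. If many of them contain many correct edits, they must overlap, and their overlap can be audited jointly. The $n$ checks of a revision can then be spent on the edits that few others share. There, they only need to find one existing error to justify a closer look.

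### 1.1 Our Contributions

We consider tables under the Hamming distance, with $n$ fixed and $K\to\infty$.

1. **Exact minimax values.** Against the best available version, the optimal expected error ratio is $1+2\gamma_n$ for whole acceptance and $1+2^{1-n}\gamma_n$ for partial acceptance. The optimal probabilities of exceeding a ratio $\lambda>1$ are $(2/(1+\lambda))^n$ and $(1/(1+\lambda))^n$. In both senses, partial acceptance reduces the loss by a factor of exactly $2^n$ (Theorems 3.1 and 3.2).
2. **Merges at the same price.** The ratio $1+2^{1-n}\gamma_n$ also holds against the best merge of any $s\le K/(\log K)^{120}$ revisions, up to a vanishing fraction of the current errors (Theorem 3.4). For $n\ge3$, this fails at $s=K$.
3. **Convergence and noise.** Partial acceptance realizes, in the limit, a fraction $1-2^{-n}$ of the best single improvement in a batch. Errors therefore decay exponentially if large batches keep offering a constant-factor improvement (Theorem 3.6). On binary tables, a tail bound survives one-sided oracle noise (Theorem 3.7).

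Several ingredients have precedents. The hard instances are noisy versions of the star sets of Hanneke and Yang (2015). Pooling importance samples across comparisons is central to Herold et al. (2025). Isolating a region and predicting separately on it appears in Hanneke (2025). The levels used for merges adapt ideas of Fujishige (1980) and Benczúr and Karger (1996), and the cores and containers follow Kleitman and Winston (1982). At $n=1$ our constants are 3 and 2, which are also the proper and improper constants in density estimation (Bousquet et al., 2019).

## 2 Iterative Curation in Batches

A version of the data is a table $S\in\Sigma^N$. Its number of errors is $E(S)=d(S,S^\star)$, the Hamming distance to the true table $S^\star$. The curator holds a state $S_0$, receives proposals $R_1,\dots,R_K$, checks some cells, and releases $S_1$. Write $E_0=E(S_0)$, and let $E_{\min}$ be the smallest error count among $S_0,R_1,\dots,R_K$.

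Under **whole acceptance**, $S_1$ must be one of these versions. This includes running any accept/reject rule through the batch. Under **partial acceptance**, $S_1$ may combine their cells.

Our curator compares versions by *duels*. A duel checks independent uniform cells on which two versions differ, and keeps the version with fewer observed errors. A *knockout with parameter $r$* is an elimination tournament whose duels in round $u$ use $ru^4$ checks. Set $\theta=1/\lceil K^{1/12}\rceil$. All steps use fresh randomness.

### Step 1: Choose an Anchor

The *advantage* of $S'$ over $S$ is $(E(S)-E(S'))/d(S,S')$, or zero if $S=S'$. Draw $\theta^{-4}$ proposals uniformly with replacement. Estimate each pairwise advantage from $\theta^{-3}$ checks of uniform differing cells. The anchor $Z$ is a drawn proposal over which no drawn proposal has estimated advantage above $\theta$.

### Step 2: Split the Edits

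Let $\Delta_i$ be the set of cells where $R_i$ differs from $Z$, and let $d_i=|\Delta_i|$. Ignore proposals equal to $Z$, and order the rest so that $d_1\ge d_2\ge\cdots$. Define
$$
w_j=\sum_{i:\,j\in\Delta_i}\frac1{d_i},\qquad H_i=\{j\in\Delta_i: w_j\ge\theta^{-4}/d_i\},\qquad A_i=\Delta_i\setminus H_i .
$$
We call $H_i$ the *shared* part and $A_i$ the *private* part. Note that $\sum_jw_j\le K$.

### Step 3: Check the Edits

*Step 3.1: Shared edits.* For $j\in\Delta_i$, put $g_{ij}=\mathbb I(Z_j\ne S^\star_j)-\mathbb I(R_{ij}\ne S^\star_j)$. The gain of revision $i$ on $V\subseteq\Delta_i$ is $G_i(V)=\sum_{j\in V}g_{ij}$. Include each cell in a pool independently with probability $\pi_j=\min(1,\theta w_j)$. Check the pool, and estimate $G_i(H_i)$ by
$$
\hat G_i=|H_i|-\sum_{j\in H_i\cap\text{pool}}(1-g_{ij})/\pi_j .
$$
Revision $i$ is *flagged* if $\hat G_i-|A_i|>3\theta d_i$.

*Step 3.2: Private edits.* Revision $i$ is *active* if $|A_i|\ge\theta d_i$. For each active revision, check $n$ independent uniform cells of $A_i$. The revision is *hit* if $Z$ is wrong at one of them, and the first such cell is its *witness*. Revision $i$ is *blocked* if at least $\theta^{-6}$ hit revisions $k<i$ have their witness outside $\Delta_i$.

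### Step 4: Release a New Version

The shortlist consists of $S_0$, $Z$, the flagged revisions, and the hit revisions that are not blocked. Under partial acceptance, add one table $Z^+$. It equals $R_k$ on $H_k$ and $Z$ elsewhere, where $k$ maximizes $\hat G_k-\theta d_k$. Release the winner of a knockout on the shortlist with parameter $\theta^{-2}$.

The curator *falls back* if no anchor exists, if the drawn pool has more than $2\theta K$ cells, or if more than $\theta^3K$ revisions are flagged. It then stops at once and releases the winner of an elimination tournament on $S_0,R_1,\dots,R_K$ with one check per duel.

## 3 Theoretical Guarantees

We use the following assumptions.

- **(a)** The data is a table in $\Sigma^N$ with the Hamming distance. The size $N$ and the alphabet $\Sigma$ are arbitrary.
- **(b)** A check reveals $S^\star_j$ for a cell $j$ of the curator's choice. On binary tables this is the same as learning whether an edit is correct.
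- **(c)** The batch is fixed before the curator draws its randomness for that batch. It may depend in any way on $S^\star$ and on earlier batches.

The curator is not told $E_0$ or $E_{\min}$. Throughout, $n\ge1$ is a fixed integer, $K$ is large, and asymptotic terms are uniform over tables and batches. Let $b=2$ for whole acceptance and $b=1$ for partial acceptance. With $\gamma_1=1$, define
$$
\rho_b(n)=1+\sup_{0<q<b/2}(b-2q)q^{n-1}=1+2(b/2)^n\gamma_n. \tag{1}
$$
Two elementary lemmas, on duels and on sampling, are proved in Appendix A.

**Theorem 3.1.** *Under (a)–(c), the curator of Section 2 uses at most $nK+O(K^{11/12})$ checks and satisfies*
$$
\mathbb E[E(S_1)]\le\big(\rho_b(n)+O(K^{-1/12})\big)E_{\min}.
$$
*For every fixed $\lambda>1$, it also satisfies*
$$
P\big(E(S_1)>\lambda E_{\min}\big)\le\Big(\frac b{1+\lambda}\Big)^n+o(1).
$$

*Proof.* **Budget.** Let $j$ be the witness of revision $k$, so that $w_j<\theta^{-4}/d_k$. Each $i>k$ with $j\in\Delta_i$ contributes at least $1/d_k$ to $w_j$. Hence there are fewer than $\theta^{-4}$ such $i$.

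Suppose that $a$ revisions are hit and not blocked. Count the pairs $k<i$ among them according to whether the witness of $k$ lies in $\Delta_i$. This gives $\binom a2\le a\theta^{-4}+a\theta^{-6}$, so $a=O(\theta^{-6})$.

Step 1 costs at most $\theta^{-11}$ checks, and the pool costs at most $2\theta K$. By Lemma A.1, the knockout costs $O(\theta K+\theta^{-8})$. At most one of Step 3.2 and the fallback is run, at cost at most $nK$.

**The fallback is rare.** By Hoeffding's inequality, all estimates in Step 1 are within $\theta$ of their means, except with probability $e^{-\Omega(1/\theta)}$. In that case the best drawn proposal qualifies as an anchor, and no drawn proposal has advantage above $2\theta$ over the chosen $Z$.

Suppose that more than $\theta^3K$ proposals have advantage above $2\theta$ over a given draw. The other draws miss all of them with probability at most $(1-\theta^3)^{\theta^{-4}-1}$. By a union bound, at most $\theta^3K$ proposals have advantage above $2\theta$ over $Z$, except with probability $e^{-\Omega(1/\theta)}$.

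On $H_k$ we have $\pi_j\ge\min(1,\theta^{-3}/d_k)$. By Lemma A.2, given any $Z$, the event
$$
F=\{|\hat G_k-G_k(H_k)|>\theta d_k\text{ for some }k\}
$$
has probability $e^{-\Omega(1/\theta)}$. Outside $F$, every flagged revision has advantage above $2\theta$ over $Z$, because $G_k(A_k)\ge-|A_k|$. A Chernoff bound controls the pool size.

The fallback therefore has probability $e^{-\Omega(1/\theta)}$. By Lemma A.1, its output has conditional expected error $O(K^3)E_{\min}$. It contributes $O(\theta)E_{\min}$ to the expectation. From now on, define the shortlist as if Steps 2–4 were always carried out, with an arbitrary proposal as anchor if none qualifies.

**The best revision.** Let $Y$ be the positive part of the smallest error count on the shortlist minus $E_{\min}$. Condition on $Z$. If $S_0$ or $Z$ attains $E_{\min}$, then $Y=0$. Otherwise fix a best revision $i$, and drop the index from $d_i,H_i,A_i,G_i$. Since $Z$ is shortlisted, $Y\le d$.

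Let $F'$ be the event that $i$ is blocked or that $|\hat G_i-G(H)|>\theta d$. We claim that
$$
d\,P(F')\le(n+4)\theta E_{\min}. \tag{2}
$$
The term $1-g_{ij}$ vanishes wherever $R_i$ is right. Lemma A.2 gives $\operatorname{Var}\hat G_i\le4\theta^3dE_{\min}$, and Chebyshev's inequality accounts for $4\theta E_{\min}$ in (2).

A witness outside $\Delta_i$ is an error of $R_i$. A cell $j\in A_k$ is the witness of $k$ with probability at most $n/(\theta d_k)$. Also,
$$
\sum_{k<i:\,j\in A_k}1/d_k\le\theta^{-4}/d,
$$
because a nonempty sum is at most $w_j<\theta^{-4}/d_k\le\theta^{-4}/d$ for any $k$ in it. The expected number of hit revisions $k<i$ with witness outside $\Delta_i$ is thus at most $n\theta^{-5}E_{\min}/d$. Markov's inequality completes the proof of (2).

Let $q$ be the fraction of $A$ on which $Z$ is right, with $q=0$ if $A$ is empty. Revision $i$ is wrong on those cells, so
$$
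q|A|\le E_{\min},\qquad G(A)\le(1-2q)|A|. \tag{3}
$$
Let $\mathcal M$ be the event that $i$ is not hit. If $i$ is active, then $P(\mathcal M)=q^n$.

If $Y>0$ and $F'$ does not occur, then $i$ is neither hit nor flagged. This forces
$$
G(H)\le|A|+4\theta d. \tag{4}
$$
Given $Z$, condition (4) is deterministic. If it fails, then $Y\le d\,\mathbb I(F')$.

Suppose that (4) holds. Since $G(H)\ge|H|-2E_{\min}$ and $\theta\le1/8$, we obtain
$$
d\le4E_{\min}+4|A|. \tag{5}
$$
It follows that $d\,P(\mathcal M)\le8E_{\min}$. For active $i$ this uses (3), and for inactive $i$ it uses $|A|<d/8$.

By (3) and (4),
$$
E(Z)-E_{\min}=G(H)+G(A)\le(2-2q)|A|+4\theta d.
$$
Outside $F$, the gain of $Z^+$ over $Z$ is at least $\max_k(\hat G_k-\theta d_k)\ge G(H)-2\theta d$. Hence $E(Z^+)-E_{\min}\le(1-2q)|A|+2\theta d$. For both types of curator, then,
$$
Y\le d\,\mathbb I(F')+\mathbb I(\mathcal M)\big[(b-2q)_+|A|+4\theta d+d\,\mathbb I(F)\big]. \tag{6}
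$$

**Conclusion.** Put $X=\mathbb I(\mathcal M)(b-2q)_+|A|$ if $i$ is active, and $X=0$ in all other cases. For inactive $i$ we have $(b-2q)_+|A|\le2\theta d$. The events $\mathcal M$ and $F$ are independent given $Z$. By (2), (6) and the bound on $d\,P(\mathcal M)$,
$$
\mathbb E(Y-X)_+=O(\theta)E_{\min}.
$$
By (1) and (3), $\mathbb EX\le(\rho_b(n)-1)E_{\min}$. Also $Y\le E_0-E_{\min}$, since $S_0$ is shortlisted. Adding the losses of the knockout and the fallback gives
$$
E(S_1)\le E_{\min}+\min(X,\,E_0-E_{\min})+\xi,\qquad \xi\ge0,\quad\mathbb E\xi=O(\theta)E_{\min}. \tag{7}
$$
This proves the bound in expectation.

By Markov's inequality, $\xi>\sqrt\theta E_{\min}$ has probability $O(\sqrt\theta)$. Put $\lambda'=\lambda-\sqrt\theta$. By (3), the event $X>(\lambda'-1)E_{\min}$ requires both $\mathcal M$ and $q<b/(1+\lambda')$. Its probability is therefore at most $(b/(1+\lambda'))^n$. ∎

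**Theorem 3.2.** *Consider any curators of type $b$ that use at most $nK+o(K)$ checks. For $b=1$, allow arbitrary output tables. Fix $\lambda>1$ and $\eta>0$. For all large $K$, neither of the following guarantees holds on all binary tables:*
$$
\mathbb E[E(S_1)]\le(\rho_b(n)-\eta)E_{\min}+o(1)E_0,
\qquad
P\big(E(S_1)>\lambda E_{\min}\big)\le\Big(\frac b{1+\lambda}\Big)^n-\eta .
$$

*Proof.* Take $K$ disjoint blocks of $K^2$ cells, and let $R_i$ be the indicator of block $i$. Let $S_0=0$ if $b=1$, and $S_0=R_1$ if $b=2$. Fix $0<q<b/2$, and choose a block $a$ uniformly. The truth is zero outside that block. Inside it, each cell is independently zero with probability $q$ and one otherwise. With probability $1-o(1)$,
$$
E_{\min}=(q+o(1))K^2,\qquad E_0=(b-q+o(1))K^2 .
$$
Both quantities are always at most $2K^2$.

First, $E(S_1)\ge(q-o(1))K^2$ with probability $1-o(1)$. For $b=2$ this follows from $E(S_1)\ge E_{\min}$. For $b=1$, condition on $a$ and on the curator's run. All but $O(K)$ cells of block $a$ are unchecked. The output is wrong at each of these independently, with probability at least $q$.

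Next, run the curator with the same random choices on the all-zero truth. Let $S^\circ$ be its output, and let $c_i$ be the number of distinct cells it checks in block $i$. These are independent of $a$. The two runs agree if the $c_a$ checked cells of block $a$ are zero. By Jensen's inequality, this has probability
$$
\mathbb E\,q^{c_a}\ge q^{\mathbb Ec_a}\ge q^{n+o(1)} .
$$

If $b=2$, then $S^\circ\ne R_a$ with probability $1-1/K$. If $b=1$ and $S^\circ$ has at least $2K^2$ ones, it has at least $K^2$ errors. If it has fewer, at most $2\sqrt K$ blocks contain more than $K^{3/2}$ of them. In all cases, $E(S^\circ)\ge(b-q-o(1))K^2$ with probability $1-o(1)$.

Thus $E(S_1)\ge(b-q-o(1))K^2$ with probability at least $q^n-o(1)$. Letting $q$ increase to $b/(1+\lambda)$ rules out the tail guarantee. Together with the first estimate, we also get
$$
\mathbb E[E(S_1)]\ge\big(q+(b-2q)q^n-o(1)\big)K^2. \tag{8}
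$$
By (1), a suitable $q$ rules out the guarantee in expectation. ∎

**Remark 3.3.** One curator of each type is optimal for the mean and for every $\lambda$ simultaneously. In large batches, reaching ratio $1+\varepsilon$ with probability $1-\delta$ takes about $(2/\varepsilon)\log(1/\delta)$ checks per revision under whole acceptance, for small $\varepsilon$. Under partial acceptance, $\lceil\log_2(1/\delta)\rceil$ suffice for every fixed $\varepsilon>0$.

A curator who knew the truth would usually apply several revisions. A *merge* starts from $S_0$ and applies distinct revisions in some order, each overwriting the cells where it differs from $S_0$. Let $E^{(s)}$ be the smallest error count of a merge of at most $s$ revisions, including the empty merge. A merge can be good even if each of its revisions is harmful, since their incorrect edits may coincide.

**Theorem 3.4.** *Assume (a)–(c), and let $1\le s\le K/(\log K)^{120}$. There is a curator with partial acceptance that uses at most $nK+K/\log K$ checks and satisfies*
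$$
\mathbb E[E(S_1)]\le\big(1+2^{1-n}\gamma_n\big)E^{(s)}+O(E_0/\log K).
$$
*No smaller constant is possible with $nK+o(K)$ checks and an additive term $o(1)E_0$.*

*Proof.* Optimality follows from Theorem 3.2, since $E^{(s)}\le E_{\min}$. For the upper bound we construct a second curator. In this proof, $\theta=\lceil\log K\rceil^{-3}$ and $M=\theta^{-5}$. Let $\Delta_i$ be the set of cells where $R_i$ differs from $S_0$, and ignore revisions for which it is empty. Let $B$ be the set of errors of $S_0$.

**Levels.** Let $\ell$ increase through the powers of two, starting below $1/K$. While some nonempty set $J$ of unlabelled revisions touches at most $\ell|J|$ unlabelled cells, label those revisions and cells with level $\ell$. Write $\Lambda_\ell$ for the cells of level $\ell$, and give each of them mass $1/\ell$. The resulting measure $\mu$ has total mass at most $K$.

If every member of a nonempty set $J$ touches $\Lambda_\ell$, then
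$$
\Big|\bigcup_{i\in J}\Delta_i\Big|>\ell|J|/2, \tag{9}
$$
because those revisions were still unlabelled when stage $\ell/2$ ended.

**Pieces.** The *pieces* of revision $i$ are the nonempty sets $\Delta_i\cap\Lambda_\ell$ with $|\Delta_i|\le2K^2\ell$. By (9), each revision has $O(\log K)$ pieces. Prune them by the following rules, giving priority to the first, until neither applies.

- Delete a piece of level $\ell$ that has at most $\theta\ell$ cells.
- If $j\in\Lambda_\ell$ and $\sum_{P\ni j}1/|P|>M/\ell$, where $P$ ranges over the current pieces, remove $j$ from all pieces and put it in a set $Q$.

A piece starts with at most $K\ell$ cells, and has more than $\theta\ell$ whenever it loses one. Its total contribution to the sums in the second rule is therefore at most $1+\log(K/\theta)$. Hence $\mu(Q)=O(K\log^2K/M)$. After pruning,
$$
\sum_P\frac{|P\cap U|}{|P|}\le M\mu(U)\quad\text{for every set of cells }U. \tag{10}
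$$

A remaining piece is *light* if it has at most $M\ell$ cells, and *heavy* otherwise. Let $A_i$ be the union of the light pieces of revision $i$. Then $\mu(A_i)=O(M\log K)\le\theta^{-6}$. By (10), every cell lies in at most $M^2$ of the sets $A_i$.

**The curator.** Check $n$ independent uniform cells in each nonempty $A_i$. Call $i$ *hit* if one of them is in $B$.

Then run a round for each guess $e=2^{\lceil\log_2N\rceil},\dots,2,1$ of $E_0$. The *window* $\Omega$ of round $e$ consists of the cells with level in $[e/K^2,4e]$. Sampling at rate $\sigma$ means checking cells independently with probability $\min(1,\sigma)$. A round has three parts.

1. *Open light parts.* Call $i$ *large* if $|A_i|\ge\theta e/s$. If more than $\theta^{-12}s$ large revisions are hit, the round returns $S_0$. Otherwise let $U$ be the union of their sets $A_i$. *Open* each revision with $A_i\ne\emptyset$ and $|A_i\cap U|\ge\theta^6|A_i|$.

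2. *Cover heavy parts.* Treat each window level with $M\ell\le2e$ separately. A *core* is a union $C$ of at most $4e/(M\ell)$ heavy pieces of that level, with $|C|\le2e$. Its *container* is the union of all heavy pieces $P$ of that level with $|P\setminus C|\le M\ell/2$. Repeat the following $1/\theta$ times. Sample $\Lambda_\ell$ afresh at rate $\theta^2/\ell$, and select the container with the most sampled errors outside the containers already selected, provided it has any.

3. *Choose a candidate.* Let $V$ be the part of $\Omega$ lying in $Q$, in an opened $A_i$, or in a selected container. A *candidate* is given by a merge of at most $s$ revisions that changes at most $2e$ cells, with some of its revisions *marked*. It agrees with the merge on $V\setminus\bigcup_{i\text{ marked}}A_i$, and with $S_0$ elsewhere. Sample $V\cap\Lambda_\ell$ at rate $\theta^{-3}/\max(\ell,e/s)$. Return the candidate with the largest inverse-probability estimate of its gain over $S_0$, breaking ties in favour of $S_0$.

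A round is *alerted* if a large revision is hit or one of its own checks lands in $B$. A round that is not alerted has $V=Q\cap\Omega$ and returns $S_0$. Stop after $\lceil3\log_2K\rceil+1$ alerted rounds, or when the guesses run out. Release the winner of a knockout with parameter $\theta^{-2}$ among $S_0$ and the outputs of the alerted rounds. If the rounds and the knockout would exceed $K/\log K$ checks, release $S_0$ instead.

**Cost.** Every level belongs to $O(\log K)$ windows. The sampling in part 2 and the sampling of $Q$ in part 3 therefore have total expected cost
$$
O(\log K)\big(\theta K+\theta^{-3}\mu(Q)\big)=O(\theta K\log K).
$$

The remaining sampling occurs only in the $O(\log K)$ alerted rounds. In each, $\mu(U)\le\theta^{-18}s$. By (10), at most $\theta^{-29}s$ revisions are opened. Their sets $A_i$ have total mass at most $\theta^{-35}s$, so their expected cost is at most $\theta^{-38}s$.

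Each piece in the container of $C$ has at least half of its cells in $C$. By (10), there are at most $2M|C|/\ell$ such pieces, so the container has at most $2e(1+M^2)$ cells. The selected containers thus have expected cost $O(\theta^{-14}s)$ per level.

Since $s=O(\theta^{40}K)$, the total expected cost of the rounds and the knockout is $O(\theta K\log K)$. The limit $K/\log K$ is exceeded with probability $O(1/\log K)$.

**The correct guess is reached.** If $E_0=0$, no round is alerted and $S_1=S_0$. Assume $E_0\ge1$. In round $e$, the expected number of large hit revisions is at most
$$
\sum_{i\text{ large}}\frac{n|A_i\cap B|}{|A_i|}\le n\theta^{-11}s\,\frac{E_0}e. \tag{11}
$$
The round itself checks each cell with probability at most $2\theta^{-3}K^2/e$. Summing over $e>K^3E_0$, the probability that any such round is alerted is $O(\theta^{-3}/K)$. Otherwise, the limit on alerted rounds allows the round with $E_0\le e<2E_0$ to run.

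We now analyse that round as if it were always run. By (11), it gives up in part 1 with probability at most $n\theta$.

Fix a best merge, with set of revisions $I$. It differs from $S_0$ exactly on $W=\bigcup_{i\in I}\Delta_i$. Hence $|W|\le E_0+E^{(s)}\le2e$, and every cell of $W\setminus B$ is an error of the merge. By (9), fewer than $4e/\ell$ members of $I$ touch $\Lambda_\ell$.

**The errors in heavy pieces are covered.** Fix a level at which $I$ has a heavy piece, so that $M\ell\le2e$. Go through these pieces, adding one to $C$ whenever it contributes more than $M\ell/2$ new cells. The result is a core whose container holds all of them.

There are at most $(K+1)^{4\theta^5e/\ell}$ containers at this level. In a given repetition, divide a container's count of sampled uncovered errors by the sampling probability. By Lemma A.2, this is within $\theta e$ of the true count, except with probability $2\exp(-\theta^4e/(10\ell))$. As $e/\ell\ge\theta^{-5}/2$, all these estimates are accurate, over all repetitions and window levels, except with probability $\exp(-\Omega(1/\theta))$.

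On that event, every container ends with at most $3\theta e$ uncovered errors. Otherwise each of the $1/\theta$ repetitions would have covered more than $\theta e$ new errors, contradicting $E_0\le e$.

**The candidates are estimated accurately.** Treat each window level $\ell>e/s$ as a stratum with $\bar\ell=\ell$. Treat the remaining window levels as one stratum with $\bar\ell=e/s$.

Given $V$, the restriction of a candidate to a stratum is determined by the ordered, marked list of its revisions that touch the stratum. By (9) and the bound $s$ on the size of a merge, there are at most $(2K+1)^{4e/\bar\ell}$ such lists. By Lemma A.2, the gain of each restriction is estimated within $2\theta e$, except with probability $2\exp(-e/(5\theta\bar\ell))$.

Since $e/\bar\ell\ge1/4$, a union bound applies. Except with probability $\exp(-\Omega(1/\theta))$, the round returns a table within $O(\theta e\log K)$ errors of the best candidate.

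**A good candidate exists.** Take the best merge, and mark its unopened members. Let $D$ be the union of their sets $A_i$.

A cell of $W\setminus(V\cup D)$ lies below the window, in a piece of $I$ at the time of its deletion, or in an uncovered part of a heavy piece of $I$. There are at most $e/K$ cells below the window. At each window level, the deleted pieces account for at most $4\theta e$ cells, and the heavy pieces for at most $3\theta e$ uncovered errors. The candidate therefore has at most
$$
E^{(s)}+|D\cap B|-|D\setminus B|+O(\theta e\log K) \tag{12}
$$
errors.

Write $g_i=|A_i\cap B|$ and $h_i=|A_i\setminus B|$. Let $I'$ be the set of large unopened members of $I$. These are not hit, so $h_i\ge1$ for $i\in I'$. Define
$$
T=\Big(\bigcup_{i\in I'}A_i\Big)\setminus(B\cup U),\qquad
u_j=\sum_{i\in I\text{ large}:\ j\in A_i}\frac{g_i}{h_i}\quad(j\in W\setminus B).
$$
The numbers $u_j$ are not random. For $i\in I'$ we have $h_i\le|A_i\cap T|+\theta^6|A_i|$. The members of $I$ that are not large contribute at most $\theta e$ cells to $D$. Consequently,
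$$
\begin{aligned}
|D\cap B|-|D\setminus B|
&\le\theta e+\sum_{i\in I'}g_i-|T|\\
&\le\theta e+\sum_{j\in T}(u_j-1)_++\theta^6\sum_{i\in I'}\frac{g_i|A_i|}{h_i}.
\end{aligned}\tag{13}
$$

Revision $i$ belongs to $I'$ with probability at most $h_i/|A_i|$. The last term of (13) thus has expectation at most $\theta^6\sum_{i\in I}|A_i|$. The light pieces of $I$ have total size at most $4Me$ at each window level, and at most $2Me/K$ below the window. So this expectation is $O(\theta e\log K)$.

If $j\in T$, then no large revision with $j\in A_i$ is hit. By independence,
$$
P(j\in T)\le\prod_{i\in I\text{ large}:\ j\in A_i}\Big(1+\frac{g_i}{h_i}\Big)^{-n}\le(1+u_j)^{-n}.
$$
Substituting $q=1/(1+u)$ in (1) gives $(u-1)_+(1+u)^{-n}\le\rho_1(n)-1$. The middle term of (13) therefore has expectation at most
$$
(\rho_1(n)-1)\,|W\setminus B|\le(\rho_1(n)-1)E^{(s)}.
$$

The excluded events have total probability $O(1/\log K)$. On each of them, $S_0$ is either released or entered in the knockout. Combining (12), (13) and Lemma A.1 proves the theorem. ∎

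**Remark 3.5.** Neither restriction in Theorem 3.4 can simply be dropped.

*The additive term is needed when $s\ge2$.* Index the cells by the pairs of revisions, and let $S_0=0$. Let revision $i$ set to one all pairs not containing $i$. The merge of $i$ and $k$ has its only zero at $\{i,k\}$. If the truth is a uniformly chosen such merge, then $E^{(2)}=0$, but $O(K)$ checks identify it with probability only $O(1/K)$.

*The constant fails at $s=K$ when $n\ge3$.* Take $S_0=0$ and the blocks of Theorem 3.2. Put $\delta=1/(9\sqrt n)$. Let the cells of block $i$ be independent Bernoulli$(1/2\pm\delta)$ variables, with an independent fair sign for each block.

Let $c_i$ count the distinct cells checked in block $i$, and let $\tau_i$ be the total variation distance between the laws of the run under its two signs. The two Bernoulli laws have divergence at most $16\delta^2$. The chain rule and Pinsker's inequality give $\tau_i\le4\delta\sqrt{\mathbb Ec_i}$, so the average of the $\tau_i$ is at most $1/2$ for large $K$.

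The expected error rate of the output on block $i$ is at least $1/2-\delta\tau_i-o(1)$. That of the best merge is at most $1/2-\delta$. The ratio is therefore at least $1+\delta-o(1)$, which exceeds $\rho_1(n)$.

We next repeat the curator of Section 2 over many batches. Write $E_t=E(S_t)$, and let $E_{\min,t}$ be the smallest error count among $S_t$ and the next batch.

**Theorem 3.6.** *Under (a)–(c), with partial acceptance,*
$$
\mathbb E[E_{t+1}\mid\text{past, batch}]\le E_t-(1-2^{-n})(E_t-E_{\min,t})+O(K^{-1/12})E_t .
$$
*Suppose also that $\mathbb E[E_{\min,t}\mid\text{past}]\le(1-\beta)E_t$ for some $\beta>0$ and all $t$. Then for every fixed $K\ge K_0(n,\beta)$,*
$$
\mathbb E[E_t]\le\big(1-(1-2^{-n})\beta+O(K^{-1/12})\big)^tE_0,
$$
*and almost surely $E_t=0$ for all large $t$.*

*With $nK+o(K)$ checks and a remainder $o(1)E_t$, no curator can replace $1-2^{-n}$ in the first inequality by a larger constant. Under whole acceptance, no positive constant is possible.*

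*Proof.* For $b=1$, the event $X>0$ requires $\mathcal M$ and $q<1/2$. It has probability at most $2^{-n}$, so (7) gives the first inequality. Iterating it gives the second. For large $K$, the probabilities $P(E_t>0)\le\mathbb E[E_t]$ are summable, and the Borel–Cantelli lemma applies.

In (8), the available improvement is $(b-2q+o(1))K^2$, and at least a fraction $q^n-o(1)$ of it is lost. Let $q$ increase to $b/2$. ∎

Finally, consider the noise model of Yrjänäinen et al. (2025). With probability $\nu$ the oracle calls an edit correct regardless of the truth, and otherwise it answers truthfully.

**Theorem 3.7.** *Assume (a) and (c), with binary tables. Suppose that this oracle may be asked about any single-cell edit in either direction, with independent noise of known rate $\nu<1$. Then $nK+o(K)$ questions suffice to guarantee, for every fixed $\lambda>1$,*
$$
P\big(E(S_1)>\lambda E_{\min}\big)\le\Big(\nu+(1-\nu)\frac b{1+\lambda}\Big)^n+o(1).
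$$

*Proof.* Modify the curator of Section 2 so that it releases $S_0$ in place of falling back. Outside Step 3.2, simulate each check by asking $\lceil5\log K/(1-\nu)\rceil$ times about the edit $0\to1$. Conclude that the value is zero if the edit is ever called incorrect. This costs $o(K)$ questions, and all simulated checks are right with probability $1-o(1)$. We may therefore analyse them as exact.

In Step 3.2, ask once about the edit that *restores* $Z_j$. Record a hit if it is called incorrect. Every witness is then a true error of $Z$, so (2), (5) and (6) remain valid. For active $i$, the probability of $\mathcal M$ becomes $(\nu+(1-\nu)q)^n$.

Fix $\lambda'\in(1,\lambda)$. If (4) fails, then $Y\le d\,\mathbb I(F')$. The same bound holds outside $\mathcal M$ when $i$ is active and $q<b/(1+\lambda')$. In the remaining cases, (3) and (5) give $d=O(E_{\min})$. Then (6) bounds $Y$ by $(\lambda'-1)E_{\min}$ plus a nonnegative term of mean $O(\theta)E_{\min}$. Apply Markov's inequality to these remainders and to the loss of the knockout, and let $\lambda'$ increase to $\lambda$. ∎

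We do not claim that the noisy bound is optimal.

## 4 Numerical Illustration

The table evaluates the limits in Theorems 3.1 and 3.2. The last two columns give the optimal worst-case probability of releasing over 10% more errors than the best version.

| $n$ | Mean ratio, whole | Mean ratio, partial | Probability, whole | Probability, partial |
|---|---|---|---|---|
| 1 | 3 | 2 | 0.952 | 0.476 |
| 2 | 1.5 | 1.125 | 0.907 | 0.227 |
| 3 | 1.296 | 1.037 | 0.864 | 0.108 |
| 5 | 1.164 | 1.0051 | 0.784 | 0.024 |
| 10 | 1.077 | 1.00008 | 0.614 | 0.0006 |

Whole acceptance needs more than 140 checks per revision to match the mean ratio that partial acceptance attains with five. These are limiting values, and we report no experiments. The proved remainders decay slowly, so the table is not a guarantee for batches of moderate size.

## 5 Conclusion

For large batches of revisions to a table, the worst-case value of $n$ checks per revision has a closed form. Accepting or rejecting whole revisions leaves an excess of order $1/n$, and partial acceptance divides it by exactly $2^n$. Up to a vanishing fraction of the current errors, the same optimal constant holds against merges of nearly linear numbers of revisions.

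Three questions remain. The curator for merges uses exhaustive search, and we do not know an efficient one. The optimal ratio for merges of between $K/\operatorname{polylog}K$ and $K$ revisions is undetermined. Finally, the proofs rely on edits occupying fixed cells, so they do not cover free text under edit distance.

## Appendix A: Auxiliary Lemmas

**Lemma A.1.** *The winner of a duel with $r$ checks has expected error count at most $1+4/\sqrt r$ times that of the better entrant. A knockout with parameter $r$ on $k$ entrants uses $O(kr)$ checks and has ratio at most $\exp(7/\sqrt r)$. With one check per duel, an elimination tournament uses at most $k-1$ checks and has ratio $O(k^3)$.*

*Proof.* Identical entrants need no checks. Otherwise let $E(S)\le E(S')$ and $d=d(S,S')$. At a uniform differing cell, the variable $\mathbb I(S'\text{ wrong})-\mathbb I(S\text{ wrong})$ has mean $m=(E(S')-E(S))/d$ and variance at most $1-m^2$. It equals one wherever $S$ is right, so $E(S)\ge(1-m)d/2$.

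There is no loss if $m\in\{0,1\}$. Otherwise, Cantelli's inequality bounds the probability that $S'$ wins by $(1-m^2)/(1-m^2+rm^2)$. The loss in that case is $md$. The expected loss divided by $E(S)$ is therefore at most
$$
\frac{2m(1+m)}{1+(r-1)m^2}\le\frac{4m}{\max(1,rm^2)}\le\frac4{\sqrt r}.
$$

In each round of a tournament, apply this bound to the duel of the best survivor. For the knockout, the ratio is at most $\prod_u(1+4u^{-2}r^{-1/2})\le\exp(7/\sqrt r)$. Round $u$ has at most $k2^{1-u}$ duels, which gives the cost. With one check per duel, the ratio is at most $5^{\lceil\log_2k\rceil}$. ∎

**Lemma A.2.** *Let $x_j\in[-2,2]$, with at most $d$ nonzero values. Sample the indices independently with probabilities $\pi_j\ge\min(1,\sigma)$, where $\sigma>0$. Then $\hat x=\sum_{j\text{ sampled}}x_j/\pi_j$ is unbiased for $\sum_jx_j$ and has variance at most $4d/\sigma$. For $0<\theta\le1$,*
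$$
P\Big(\Big|\hat x-\sum_jx_j\Big|>\theta d\Big)\le2\exp(-\theta^2\sigma d/10).
$$

*Proof.* Terms with $\pi_j=1$ are deterministic. Every other centred term has variance at most $4/\sigma$ and absolute value at most $2/\sigma$. Bernstein's inequality gives the exponent $\theta^2\sigma d/(8+4\theta/3)$. ∎
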